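# A Short Proof of the Coverage-Gap Bounds for Hyperrectangular Conformal Prediction Regions under Non-exchangeability

Claude

*Autonomous unpublished manuscript*

## Abstract

Schlembach, Mertens Velasquez, Smirnov and Winands bound the coverage gap of two weighted conformal predictors for multi-target regression, `WDCP-MT` and `WMax-Rank`, for arbitrarily distributed data. Both proofs are reductions to a theorem of Barber, Candès, Ramdas and Tibshirani. The first passes through conditional distributions, and the second through an auxiliary transductive predictor. We prove both bounds directly from the definitions. Consider the instances that would be rejected if they were swapped with the test instance, and swap the one with the smallest score. This single swap shows that their total weight is at most the significance level. Taking expectations gives a lemma from which both bounds follow by substitution. The assumptions and conclusions are unchanged, and tied or infinite scores need no separate treatment.

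**Keywords:** Inductive conformal prediction; multi-target regression; non-exchangeability; coverage gap.

## 1. Introduction

A hyperrectangular prediction region reports one interval for each output of a multi-target regressor. The intervals can be calibrated jointly by dividing the significance level among the outputs, either equally (Vovk, 2013) or adaptively (Schlembach et al., 2025). They can also be calibrated by thresholding the largest rank that an instance attains across the outputs (Timans et al., 2025; Schlembach et al., 2026b).

Schlembach et al. (2026a) introduce weighted versions of the last two methods, `WDCP-MT` and `WMax-Rank`. Their two main theorems bound the loss of coverage when the data are not exchangeable. Each proof consists of the general bound of Barber et al. (2023, Theorem 2) and a reduction to it. The reductions are needed because that bound assumes a fixed significance level, whereas `WDCP-MT` selects its levels from data, and because `WMax-Rank` ranks calibration and test instances differently.

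This paper shortens the general argument and removes both reductions.

- We prove a weighted coverage bound by examining one extremal swap. This replaces the two deterministic steps of Barber et al. (2023), a comparison of weighted quantiles and an inequality of Harrison (2012).
- The argument works outcome by outcome, so the significance level may be random. The bound for `WDCP-MT` follows without conditioning on the scores that select the levels.
- The argument allows the threshold to be computed from upper bounds on the scores. The bound for `WMax-Rank` follows because deleting one instance lowers a rank by at most one.

Section 2 fixes the notation and describes earlier proofs. Section 3 proves the lemma, and Sections 4 and 5 deduce the two theorems. Section 6 compares the arguments, and Section 7 concludes. Appendix A covers the conditional statements in the supplement of Schlembach et al. (2026a). None of our proofs relies on a result from the conformal prediction literature.

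## 2. Background

This section introduces the setting and the earlier work on which we build.

### 2.1. Scores, Weights and Swaps

Let $(\mathbf X^{(i)},\mathbf Y^{(i)})$, $i=1,\dots,n+1$, be $n$ calibration instances followed by a test instance, with labels in $\mathcal Y\subseteq\mathbb R^m$. Their joint distribution is arbitrary. The nonconformity score of instance $i$ in dimension $j$ is $B_j^{(i)}=\mathsf S_j(\mathbf X^{(i)},Y_j^{(i)})\in\bar{\mathbb R}$. For a significance level $\epsilon\in[0,1]$, the *coverage gap* of a prediction region $\Gamma$ is

$$(1-\epsilon)-\mathsf P\big(\mathbf Y^{(n+1)}\in\Gamma\big)=\mathsf P\big(\mathbf Y^{(n+1)}\notin\Gamma\big)-\epsilon .$$

Both theorems make the following assumptions.

**(A1)** The measurable score functions $\mathsf S_j$ are determined by a separate training set. All distributions are understood conditionally on that set.

**(A2)** The weights $w^{(1)},\dots,w^{(n+1)}$ are deterministic, with $0\le w^{(i)}\le w^{(n+1)}$ and $w^{(n+1)}>0$.

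We write $\tilde w^{(i)}=w^{(i)}/\sum_{k=1}^{n+1}w^{(k)}$. For a vector $\mathbf A$ indexed by instances, $\mathbf A^{\rightleftarrows i}$ is obtained by exchanging entries $i$ and $n+1$. In particular, $\mathbf A^{\rightleftarrows n+1}=\mathbf A$.

For a finitely supported distribution $\mu$ on $\bar{\mathbb R}$, the quantile $\mathsf Q_{1-\alpha}(\mu)$ is the least $t\in\bar{\mathbb R}$ with $\mu([-\infty,t])\ge1-\alpha$. The mass strictly above it is therefore at most $\alpha$.

The total variation distance is $\mathsf d_{\mathsf{TV}}(U,U')=\sup_H|\mathsf P(U\in H)-\mathsf P(U'\in H)|$, with $H$ ranging over measurable sets. Taking preimages shows that it does not increase when the same measurable map is applied to $U$ and $U'$.

### 2.2. Earlier Proofs

Barber et al. (2023, Section 6.2) prove their bound in three steps. They first compare the weighted quantile used by the predictor with a weighted quantile of the swapped scores. They then bound the weight of the instances above the latter quantile, referring to Harrison (2012, Lemma A.1). Finally, they average over the swaps at the cost of one total variation distance each.

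Angelopoulos et al. (2024, Theorem 7.13) give a textbook treatment, and Barber and Tibshirani (2025) place the result in a general framework based on partial information. Liu et al. (2026, Appendix A.4) isolate the deterministic part as a swap lemma, again by comparing each swapped threshold with a common reference threshold.

The swaps and the averaging step below are due to Barber et al. (2023), and our deterministic inequality (2) is a form of that swap lemma. Choosing the smallest rejected score is the familiar way to prove Harrison's inequality. Our observation is that this choice can be made directly among the swapped vectors, so that no comparison of quantiles is needed.

## 3. Swapping the Smallest Rejected Score

Let $I\subseteq\{1,\dots,n+1\}$ contain $n+1$. Let $(v^{(i)})_{i\in I}$ be fixed weights that sum to one and satisfy $0\le v^{(i)}\le v^{(n+1)}$. Write $v(G)=\sum_{i\in G}v^{(i)}$ for $G\subseteq I$.

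**Lemma 1** *Let $\alpha\in[0,1]$ and $\mathbf A,\mathbf C\in\bar{\mathbb R}^I$ be random, with any joint distribution such that $A^{(k)}\le C^{(k)}$ for all $k\in I$. Put $q=\mathsf Q_{1-\alpha}\big(\sum_{k\in I}v^{(k)}\delta_{C^{(k)}}\big)$. Then*

$$\mathsf P\big(A^{(n+1)}>q\big)\le\mathsf E[\alpha]+\sum_{i\in I}v^{(i)}d_i,\qquad d_i=\mathsf d_{\mathsf{TV}}\big((\alpha,\mathbf A),(\alpha,\mathbf A^{\rightleftarrows i})\big),\tag{1}$$

*where $d_{n+1}=0$.*

**Proof** Define the weighted p-value and the random set of rejected instances by

$$p(\mathbf a)=v\big(\{k\in I:a^{(k)}\ge a^{(n+1)}\}\big),\qquad F=\{i\in I:p(\mathbf A^{\rightleftarrows i})\le\alpha\}.$$

If $A^{(n+1)}>q$, every $k$ counted in $p(\mathbf A)$ has $C^{(k)}>q$. Hence $p(\mathbf A)\le\alpha$, that is, $n+1\in F$.

We claim that $v(F)\le\alpha$ for every outcome. If $F\neq\emptyset$, choose $i\in F$ with $A^{(i)}$ smallest, and let $F'$ be the set of positions that the members of $F$ occupy in $\mathbf A^{\rightleftarrows i}$. Then

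$$v(F)\le v(F')\le p(\mathbf A^{\rightleftarrows i})\le\alpha.\tag{2}$$

The first inequality holds because $F'$ is either $F$, or $F$ with $i$ replaced by the heaviest index $n+1$. The second holds because every member of $F$ has a score of at least $A^{(i)}$, the last entry of $\mathbf A^{\rightleftarrows i}$. The third says that $i\in F$.

By the definition of total variation, $\mathsf P(n+1\in F)\le\mathsf P(i\in F)+d_i$ for each fixed $i\in I$. Multiplying by $v^{(i)}$ and summing gives (1), since $\sum_i v^{(i)}\mathsf P(i\in F)=\mathsf E[v(F)]\le\mathsf E[\alpha]$. ■

## 4. Weighted Dynamic Conformal Prediction for Multi-Target Regression

The first theorem concerns predictors that divide the significance level among the dimensions. It includes `WDCP-MT` and the weighted Bonferroni correction.

### 4.1. The Prediction Region

A split $\sigma=(E,O)$ partitions $\{1,\dots,n\}$ into a possibly empty set $E$, which selects the levels, and a set $O$, which supplies the thresholds. Let $\mathbf B^{(i)}=(B_j^{(i)})_{j=1}^m$ and

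$$\mathbf B_{1:m}=(\mathbf B^{(i)})_{i=1}^{n+1},\qquad\mathbf B_E=(\mathbf B^{(i)})_{i\in E},\qquad\mathbf V_j=(B_j^{(i)})_{i\in O\cup\{n+1\}}.$$

**(A3)** The split $\sigma$ is independent of $\mathbf B_{1:m}$.

**(A4)** A measurable rule that sees only $(\sigma,\mathbf B_E)$ either returns levels $\epsilon_1,\dots,\epsilon_m\ge0$ with $\sum_j\epsilon_j\le\epsilon$, or fails. If it fails, the region is $\mathcal Y$.

With $\tilde w_O^{(i)}=w^{(i)}/\sum_{k\in O\cup\{n+1\}}w^{(k)}$, the thresholds and the region are

$$q_j=\mathsf Q_{1-\epsilon_j}\Big(\sum_{i\in O}\tilde w_O^{(i)}\delta_{B_j^{(i)}}+\tilde w_O^{(n+1)}\delta_{+\infty}\Big),\qquad\Gamma^\epsilon=\big\{\mathbf y\in\mathcal Y:\mathsf S_j(\mathbf X^{(n+1)},y_j)\le q_j\text{ for all }j\big\}.$$

We record a failure as $\epsilon_1=\dots=\epsilon_m=0$. Since $\tilde w_O^{(n+1)}>0$, this gives $q_j=+\infty$ and $\Gamma^\epsilon=\mathcal Y$, as required.

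### 4.2. Coverage Gap of Weighted DCP-MT

For each fixed split and $i\in O$, put $\Delta_{ij}(\sigma)=\mathsf d_{\mathsf{TV}}\big((\mathbf B_E,\mathbf V_j),(\mathbf B_E,\mathbf V_j^{\rightleftarrows i})\big)$.

**Theorem 1** (Schlembach et al., 2026a, Theorem 1) *Under (A1)–(A4),*

$$(1-\epsilon)-\mathsf P\big(\mathbf Y^{(n+1)}\in\Gamma^\epsilon\big)\le\mathsf E_\sigma\Big[\sum_{j=1}^m\sum_{i\in O}\tilde w_O^{(i)}\Delta_{ij}(\sigma)\Big].\tag{3}$$

*Moreover, the following hold.*

*(i) If $E=\emptyset$, then $\Delta_{ij}=\mathsf d_{\mathsf{TV}}(\mathbf B_j,\mathbf B_j^{\rightleftarrows i})$ for $\mathbf B_j=(B_j^{(i)})_{i=1}^{n+1}$, and the right-hand side of (3) is $\sum_{j=1}^m\sum_{i=1}^n\tilde w^{(i)}\mathsf d_{\mathsf{TV}}(\mathbf B_j,\mathbf B_j^{\rightleftarrows i})$.*

*(ii) In general, $\mathsf d_{\mathsf{TV}}(\mathbf V_j,\mathbf V_j^{\rightleftarrows i})\le\Delta_{ij}(\sigma)\le\mathsf d_{\mathsf{TV}}(\mathbf B_{1:m},\mathbf B_{1:m}^{\rightleftarrows i})$. The first inequality is an equality when $\mathbf B_E$ and $\mathbf V_j$ are independent.*

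*(iii) If $\mathbf B^{(1)},\dots,\mathbf B^{(n+1)}$ are exchangeable, every $\Delta_{ij}(\sigma)$ vanishes and the coverage is at least $1-\epsilon$.*

**Proof** Fix $\sigma$, which by (A3) leaves the distribution of the scores unchanged. Apply Lemma 1 with $v=\tilde w_O$, $\alpha=\epsilon_j$, $\mathbf A=\mathbf V_j$, and $\mathbf C$ equal to $\mathbf V_j$ with its last entry raised to $+\infty$. Since $\epsilon_j$ is a function of $\mathbf B_E$, we have $d_i\le\Delta_{ij}(\sigma)$. Boole's inequality and $\sum_j\epsilon_j\le\epsilon$ give

$$\mathsf P\big(\mathbf Y^{(n+1)}\notin\Gamma^\epsilon\mid\sigma\big)\le\sum_{j=1}^m\mathsf P\big(B_j^{(n+1)}>q_j\mid\sigma\big)\le\epsilon+\sum_{j=1}^m\sum_{i\in O}\tilde w_O^{(i)}\Delta_{ij}(\sigma).\tag{4}$$

Averaging over $\sigma$ proves (3), and setting $E=\emptyset$ gives (i).

As $i\notin E$, the coordinate projections $\mathbf B_{1:m}\mapsto(\mathbf B_E,\mathbf V_j)\mapsto\mathbf V_j$ send $\mathbf B_{1:m}^{\rightleftarrows i}$ to $(\mathbf B_E,\mathbf V_j^{\rightleftarrows i})$ and then to $\mathbf V_j^{\rightleftarrows i}$. This gives both inequalities in (ii), and the second implies (iii). Under independence, let $\lambda$ be the distribution of $\mathbf B_E$. For any measurable set $H$ with sections $H_b$, the two probabilities compared in $\Delta_{ij}(\sigma)$ differ by

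$$\Big|\int\big[\mathsf P(\mathbf V_j\in H_b)-\mathsf P(\mathbf V_j^{\rightleftarrows i}\in H_b)\big]\,\lambda(db)\Big|\le\mathsf d_{\mathsf{TV}}(\mathbf V_j,\mathbf V_j^{\rightleftarrows i}),$$

which proves the equality in (ii). ■

## 5. Weighted Max-Rank

The second theorem concerns a predictor that uses one rank threshold for all dimensions.

### 5.1. The Prediction Region

For $i=1,\dots,n+1$, the inductive and transductive maximum ranks are

$$A_{\mathtt{ICP}}^{(i)}=\max_j\big|\{k\le n:B_j^{(k)}\le B_j^{(i)}\}\big|,\qquad A_{\mathtt{TCP}}^{(i)}=\max_j\big|\{k\le n+1:B_j^{(k)}\le B_j^{(i)}\}\big|.$$

`WMax-Rank` computes the threshold

$$q_{\mathtt{ICP}}=\mathsf Q_{1-\epsilon}\Big(\sum_{i=1}^n\tilde w^{(i)}\delta_{A_{\mathtt{ICP}}^{(i)}}+\tilde w^{(n+1)}\delta_{+\infty}\Big)$$

and defines the region

$$\Gamma^\epsilon_{\mathtt{WMR}}=\Big\{\mathbf y\in\mathcal Y:\max_j\big|\{k\le n:B_j^{(k)}\le\mathsf S_j(\mathbf X^{(n+1)},y_j)\}\big|\le q_{\mathtt{ICP}}\Big\}.$$

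The true label is thus missed exactly when $A_{\mathtt{ICP}}^{(n+1)}>q_{\mathtt{ICP}}$.

### 5.2. Coverage Gap of Weighted Max-Rank

**Theorem 2** (Schlembach et al., 2026a, Theorem 2) *Under (A1) and (A2),*

$$(1-\epsilon)-\mathsf P\big(\mathbf Y^{(n+1)}\in\Gamma^\epsilon_{\mathtt{WMR}}\big)\le\sum_{i=1}^n\tilde w^{(i)}\,\mathsf d_{\mathsf{TV}}\big(\mathbf A_{\mathtt{TCP}},\mathbf A_{\mathtt{TCP}}^{\rightleftarrows i}\big).\tag{5}$$

**Proof** Put $A^{(i)}=A_{\mathtt{TCP}}^{(i)}-1$. Omitting $k=n+1$ lowers each count in $A_{\mathtt{TCP}}^{(i)}$ by at most one, and by exactly one when $i=n+1$. Hence $A^{(i)}\le A_{\mathtt{ICP}}^{(i)}$, with equality for $i=n+1$. Apply Lemma 1 with $v=\tilde w$, $\alpha=\epsilon$ and $\mathbf C=(A_{\mathtt{ICP}}^{(1)},\dots,A_{\mathtt{ICP}}^{(n)},+\infty)$. The left-hand side of (1) is the probability of a miss. Since $\epsilon$ is constant and $\mathbf A$ is a shift of $\mathbf A_{\mathtt{TCP}}$, the $d_i$ are the distances in (5). ■

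The two counting facts in this proof also appear as Lemmas 8 and 11 of Schlembach et al. (2026b).

## 6. Discussion

Table 1 lists the steps of the earlier proofs that are no longer needed. The first row concerns the result that Schlembach et al. (2026a) cite, and the other two concern their reductions to it.

**Table 1:** Steps of the earlier proofs and their replacements.

| Result | Earlier proof | This paper |
|---|---|---|
| Weighted bound | Compare the quantiles of two weighted distributions for each swap, then apply Harrison's inequality | The chain (2) for one swap |
| Theorem 1 | Pass to conditional distributions given $\mathbf B_E$, then factorise densities to average the conditional distances | Take $\alpha=\epsilon_j$ |
| Theorem 2 | Construct a transductive region, verify its symmetry, and compare the two predictors' distribution functions, quantiles and regions | Take $A^{(i)}=A_{\mathtt{TCP}}^{(i)}-1$ |

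Lemma 1 is more flexible than the split conformal bound of Barber et al. (2023), but the flexibility adds no step to its proof. The random level is harmless because (2) holds for every outcome. The vector $\mathbf C$ is used only to show that a miss puts $n+1$ in $F$, where the point mass at $+\infty$ has to be handled in any case. Barber et al. (2023) also treat non-symmetric fitting algorithms, which neither theorem requires and which we do not consider.

The same argument improves one consequence of Theorem 1. Inserting the upper bound of (ii) into (3) introduces a factor $m$, which can be removed. Fix $\sigma$, let $F_j$ be the set of rejected instances in dimension $j$, and put $F=\bigcup_jF_j$. A miss implies $n+1\in F$, and (2) gives $\tilde w_O(F)\le\sum_j\epsilon_j\le\epsilon$. Swaps with $i\in O$ leave the levels unchanged, so there is one measurable set $H$ with $\{i\in F\}=\{\mathbf B_{1:m}^{\rightleftarrows i}\in H\}$ for all $i\in O\cup\{n+1\}$. The last step of Lemma 1, followed by averaging over $\sigma$, now gives

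$$(1-\epsilon)-\mathsf P\big(\mathbf Y^{(n+1)}\in\Gamma^\epsilon\big)\le\mathsf E_\sigma\Big[\sum_{i\in O}\tilde w_O^{(i)}\,\mathsf d_{\mathsf{TV}}\big(\mathbf B_{1:m},\mathbf B_{1:m}^{\rightleftarrows i}\big)\Big].$$

## 7. Conclusion

The coverage-gap bounds of `WDCP-MT` and `WMax-Rank` both rest on the fact that the rejected instances weigh no more than the significance level. Moving the one with the smallest score into the test position proves this fact. Because the argument tolerates random levels and thresholds computed from larger scores, it yields both theorems under their original assumptions.

## Appendix A. Conditional Coverage Gap Bound

Theorem S2 in the supplement of Schlembach et al. (2026a) consists of Theorem 1, inequality (4), and two further statements that serve there as intermediate steps. Our proofs use neither, and we include them for completeness. Let $\kappa_{ij}(\sigma,\mathbf B_E)$ be the total variation distance between the conditional distributions of $\mathbf V_j$ and $\mathbf V_j^{\rightleftarrows i}$ given $(\sigma,\mathbf B_E)$.

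**Proposition A1** *Under (A1)–(A4), almost surely,*

$$\mathsf P\big(\mathbf Y^{(n+1)}\notin\Gamma^\epsilon\mid\sigma,\mathbf B_E\big)\le\epsilon+\sum_{j=1}^m\sum_{i\in O}\tilde w_O^{(i)}\kappa_{ij}(\sigma,\mathbf B_E),$$

*and $\mathsf E[\kappa_{ij}(\sigma,\mathbf B_E)\mid\sigma]=\Delta_{ij}(\sigma)$.*

**Proof** For the inequality, make the substitution that gave (4) under a regular conditional distribution given $(\sigma,\mathbf B_E)$. The level $\epsilon_j$ is then constant, so $d_i=\kappa_{ij}$.

The identity is a standard property of total variation, and we verify it with the density argument that Schlembach et al. (2026a) also use. Fix $\sigma$, $i$ and $j$, and let $\lambda$ be the distribution of $\mathbf B_E$. Let $\mu_0^b$ and $\mu_1^b$ be the conditional distributions of $\mathbf V_j$ and $\mathbf V_j^{\rightleftarrows i}$ given $\mathbf B_E=b$, and put $\nu^b=(\mu_0^b+\mu_1^b)/2$. For $r=0,1$, let $f_r$ be the density of $\lambda(db)\,\mu_r^b(du)$ with respect to $\lambda(db)\,\nu^b(du)$.

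Integration over product sets shows that, for each Borel set $H$, we have $\mu_r^b(H)=\int_Hf_r(b,u)\,\nu^b(du)$ for $\lambda$-almost every $b$. Letting $H$ range over a countable generating algebra shows that $f_r(b,\cdot)$ is a $\nu^b$-density of $\mu_r^b$ outside a single $\lambda$-null set. Total variation is half the $L^1$ distance between densities, so Tonelli's theorem gives

$$\Delta_{ij}(\sigma)=\frac12\iint|f_0(b,u)-f_1(b,u)|\,\nu^b(du)\,\lambda(db)=\int\kappa_{ij}(\sigma,b)\,\lambda(db).\qquad■$$
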